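# The smallest resolvable spectral gap for processes in Cartesian products of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual error bounds for the first principal component of $m$ stacked observations of a time series need a spectral gap above $M^{-1/2}$, where $M$ is the sample size. We determine how far this requirement can be relaxed for stationary Gaussian processes containing a fixed proportion of white noise. Up to powers of $m$, the smallest gap at which locally uniform estimation is possible is $M^{-1/2}$ for real-valued, $M^{-3/4}$ for well-conditioned vector-valued, and $M^{-1}$ for functional time series. The lower bounds hold at every such process and for every estimator. For $m$ between $4\log^2M$ and a small power of $M$, we construct processes, depending on $m$ and $M$, for which the empirical covariance operator of fully overlapping stacks attains them. In the vector-valued and functional examples, disjoint stacks fail.

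**MSC2020 subject classifications:** 47B35, 62C20, 62H25, 62M10, 62R10.

**Keywords and phrases:** Block Toeplitz operator, functional time series, local minimax bound, principal components, spectral gap.

## 1. Introduction

Serial dependence in a stationary process $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ with values in a Hilbert space $\mathcal U$ can be studied through the covariance operator $\mathscr C$ of the stacks $\mathscr X_t:=(X_t,\dots,X_{t-m+1})^T\in\mathcal U^m$. Given a centered sample $X_1,\dots,X_M$, Kühnert (2022, [10]) estimates $\mathscr C$ by

$$\hat{\mathscr C}:=\frac1{\mathscr M}\sum_{k=0}^{\mathscr M-1}\mathscr X_{m+kp}\otimes\mathscr X_{m+kp},\qquad \mathscr M:=\Big\lfloor\frac{M-m}p\Big\rfloor+1. \tag{1.1}$$

The *degree of reuse* $p$ determines the overlap of the stacks. Let $\delta=c_1-c_2$ be the gap between the two largest eigenvalues of $\mathscr C$. Corollary 4.2 and Theorem 4.5 of [10] state bounds of order $m/(\mathscr M\delta^2)$ for the mean squared error of the first eigenfunction, and lower rates are left there for future work. Such bounds are informative only if $\delta\gg M^{-1/2}$. We ask how much smaller the gap can be.

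**Related work** The factor $\delta^{-2}$ comes from the inequalities of Davis & Kahan [3] and Bosq [1], see also [7]. Further upper bounds for stacked processes are given in [11]. The threshold $M^{-1/2}$ is known in applications as the rule of North et al. [15]. The sharpest refinements that we know of are the relative perturbation bounds of Jirak & Wahl [8], which cover dependent data, and the small-gap theory of Li, Cai, Poor & Chen [13], which includes local minimax bounds for independent data. Both still require a relative gap above $M^{-1/2}$. Dominant eigenvectors of large Toeplitz covariance matrices are described in [19].

In numerical analysis, [2] studies first-order structured condition numbers of invariant subspaces. Rump & Sekigawa [16] showed by means of polynomial products that Toeplitz structure can improve the conditioning of linear systems exponentially. This is the closest precedent that we know for the effect used here.

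**Contributions** We consider stationary Gaussian processes with a white noise component (Assumption 4.1). Up to powers of $m$, the limits are as follows.

| Class | Smallest resolvable gap | Best possible sample size |
|---|---|---|
| real-valued | $M^{-1/2}$ | $\delta^{-2}$ |
| vector-valued, well-conditioned | $M^{-3/4}$ | $\delta^{-4/3}$ |
| functional | $M^{-1}$ | $\delta^{-1}$ |

Theorem 4.1 shows that no estimator works below these gaps, near any process of the respective class. Theorem 4.2 and Corollary 4.1 construct processes for which (1.1) with $p=1$ attains them, provided $m$ is at least polylogarithmic and at most a small power of $M$. Thus overlapping stacks can pass the threshold $M^{-1/2}$ by a power of $M$, and the size of that power depends on the state space.

Two ideas in the proofs are classical. Removing a zero of a polynomial while controlling all Toeplitz forms is used in phase retrieval [6], and the link between circular symmetry and opposite frequencies is standard for complex signals [17]. The exponential weights in the functional example are reminiscent of the operators in [12].

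**Structure** Section 2 explains the mechanism, Section 3 fixes notation, Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A, and two Gaussian side results are in Appendix B.

## 2. Motivational examples

These examples are informal and are not used in the proofs.

**Example 2.1 (No structure).** For independent observations, one can add $t(\mathfrak c_1\otimes\mathfrak c_2+\mathfrak c_2\otimes\mathfrak c_1)$ to the covariance operator, where $\mathfrak c_1,\mathfrak c_2$ are the first two eigenfunctions. For $\delta\ll t\ll M^{-1/2}$ this is undetectable and rotates $\mathfrak c_1$ by about $\pi/4$. For stacks, such a perturbation is generally incompatible with stationarity.

**Example 2.2 (A rotating signal).** Suppose the law of a process in $\mathbb R^2=\mathbb C$ is invariant under rotations. Then the eigenvalues of $\mathscr C$ come in equal pairs. A stationary perturbation splits a pair only by coupling the frequencies $\omega$ and $-\omega$. It therefore has little effect on the splitting if the eigenfunctions have little mass at negative frequencies. For $p=1$, the sampling error is almost such a perturbation.

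**Example 2.3 (A travelling signal).** Let a rotating signal $\xi$ pass a row of noisy sensors with sensitivities $d_k$, so that $X_t=(d_k(\xi_{t-k}+\eta^k_t))_{k\in\mathbb Z}\in\ell^2$. A stack then sees $\xi$ through a smooth taper rather than a sharp window. This reduces the mass at negative frequencies further, and it relies on sensors with very small variances.

## 3. Definitions and basics

### 3.1. General notation

Throughout, $\mathcal U$ is a real separable Hilbert space, and $2\le m\le M$. We write $x\otimes y:=\langle x,\cdot\rangle y$, $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_{\mathcal S}$ for the Hilbert–Schmidt norm. Operators extend to the complexification, where $u^Tw:=\langle w,\bar u\rangle$. Integrals are taken over the unit circle $\mathbb T$ with normalized arc length. A vector $x=(x_0,\dots,x_{m-1})$ is identified with the polynomial $x(z)=\sum_jx_jz^j$. The sign of an eigenfunction is ignored by using

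$$\operatorname{dist}(u,v):=\min(\|u-v\|,\|u+v\|).$$

### 3.2. Block Toeplitz operators

A *symbol* is a series $H(z)=\sum_hH_hz^{-h}$ of Hilbert–Schmidt operators on $\mathcal U$ with summable norms and $H_{-h}=H_h^*$. Put $|H|:=\sup_{\mathbb T}\|H(z)\|_{\mathcal S}$ and $T_m(H):=(H_{l-j})_{j,l=0}^{m-1}$. Then

$$\langle T_m(H)x,x\rangle=\int\langle H(z)x(z),x(z)\rangle,\qquad \|T_m(H)\|\le|H|.$$

The spectral density of $\boldsymbol X$ is the symbol $F$ with $F_h=\mathbb E(X_0\otimes X_h)$, and $\mathscr C=T_m(F)$. We denote by $\mathfrak c_1$ and $\hat{\mathfrak c}_1$ unit eigenfunctions for the largest eigenvalues of $\mathscr C$ and $\hat{\mathscr C}$, and call them *leading*.

## 4. Main results

### 4.1. General assumptions

Let $a\in(0,1)$.

**Assumption 4.1.** $\boldsymbol X$ is centered, stationary and Gaussian, and the nuclear norms of the $F_h$ are summable. For some nuclear $\Sigma\succeq0$ with $\|\Sigma\|=1$,

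$$F(z)\succeq a\Sigma\quad(z\in\mathbb T),\qquad F_0\preceq a^{-1}\Sigma.$$

We write $\mathcal P_1(a)$ for the class of these processes. Its subclass $\mathcal P_{1/2}(a)$ is defined by $\Sigma\succeq a\mathbb I$, which allows any finite dimension. Its subclass $\mathcal P_0(a)$ is defined by $\dim\mathcal U=1$.

Let $D:=\Sigma^{1/2}$, acting entrywise on stacks. For $r\le a/2$, the neighbourhood $\mathcal B_r(\boldsymbol X)$ consists of the centered stationary Gaussian processes $\boldsymbol X'$ with spectral density $F+DHD$, where $H$ is a symbol with finitely many terms, $|H|\le r$, and the largest eigenvalue of $T_m(F+DHD)$ is simple. Primes refer to $\boldsymbol X'$.

### 4.2. Lower bounds

**Theorem 4.1.** *For $a\in(0,1)$ and $\varepsilon\in(0,\frac12]$ there is $A=A(a,\varepsilon)$ with the following property. Let $\nu\in\{0,\frac12,1\}$ and $\boldsymbol X\in\mathcal P_\nu(a)$, and suppose that*

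$$\delta\le m^{-A}M^{-(1+\nu)/2}\qquad\text{or}\qquad\delta\le e^{-Am}M^{-1/2}. \tag{4.1}$$

*Then, with $r=\varepsilon aM^{-1/2}$, every estimator $\tilde{\mathfrak c}$ based on $M$ consecutive observations satisfies*

$$\sup_{\boldsymbol X'\in\mathcal B_r(\boldsymbol X)}\mathbb E'\operatorname{dist}^2(\tilde{\mathfrak c},\mathfrak c_1')\ge\frac{(1-\varepsilon)^2}2.$$

### 4.3. Processes attaining the bounds

**Theorem 4.2.** *There is an absolute constant $A$ with the following property. Let $m\le M^{1/A}$, and assume one of the two cases*

- *$\nu=\frac12$, $\mathcal U=\mathbb R^2$ and $m\ge8\log M$;*
- *$\nu=1$, $\mathcal U=\ell^2$ and $m\ge4\log^2M$.*

*Then there is $\boldsymbol X\in\mathcal P_\nu(\frac14)$ such that:*

(a) $0<\delta\le m^AM^{-(1+\nu)/2}$.

(b) *For $p=1$ and $r=mM^{-1/2}$, we have $\sup_{\boldsymbol X'\in\mathcal B_r(\boldsymbol X)}\mathbb E'\operatorname{dist}^2(\hat{\mathfrak c}_1,\mathfrak c_1')\le1/m$.*

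(c) *For $p=m$, we have $\mathbb E\operatorname{dist}^2(\hat{\mathfrak c}_1,\mathfrak c_1)\ge10^{-3}$.*

Call a sequence of processes $\boldsymbol X^{(M)}$ *resolvable* if the maximal risk of some estimator over $\mathcal B_{1/(8\sqrt M)}(\boldsymbol X^{(M)})$ tends to zero.

**Corollary 4.1.** *Let $m=m_M\ge4\log^2M$ and $\log m=\mathrm o(\log M)$. The supremum of all $\alpha$ for which $\mathcal P_\nu(\frac14)$ contains a resolvable sequence with $\delta=\mathrm O(M^{-\alpha})$ equals $(1+\nu)/2$. Every smaller $\alpha$ is achieved by (1.1) with $p=1$.*

**Remarks 4.1.** (a) The exponents describe the most favourable processes of each class. Not every process with a larger gap is resolvable, since $\mathcal P_0\subset\mathcal P_{1/2}\subset\mathcal P_1$.

(b) By the second condition in (4.1), no power of $M$ can be gained when $m=\mathrm o(\log M)$. The logarithmic Cartesian power in the bivariate example is therefore of the smallest possible order.

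(c) Since $a\le c_1\le m/a$, the same exponents hold for the relative gap $\delta/c_1$.

(d) The bounds in [10] are stated under its Assumption 4.7(a). This fails for our processes, because its terms $\mathbb E\|X_0\otimes X_i-F_i\|_{\mathcal S}^2$ tend to $(\mathbb E\|X_0\|^2)^2>0$. For $p=1$, Isserlis' formula and [1, Lemma 4.3] give instead a bound of order $m^2/(\mathscr M\delta^2)$, with a constant depending on the sum of the nuclear norms of the $F_h$. The dependence on the gap is the same. No result of [10] is used below.

## 5. Conclusions

**Summary** For Gaussian processes with a white noise component, stationarity can lower the sample size needed for the first principal component from $\delta^{-2}$ to $\delta^{-4/3}$ in the well-conditioned vector case, and to $\delta^{-1}$ in the functional case. Up to powers of $m$, it can do no more. The estimator (1.1) achieves both gains in our examples when all stacks are used.

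**Outlook** We have not optimized the powers of $m$. It remains open which exponent holds in a fixed dimension without a condition on $\Sigma$, and whether $m\asymp\log M$ suffices in the functional case.

## Appendix A: Proofs

We write $u\lesssim v$ if $u\le m^\kappa v$ with $\kappa$ depending only on $a$ and $\varepsilon$. As $m\ge2$, this absorbs constants. The exponent $\kappa$ never depends on the constants $A$ and $B$ below.

Let $\mathcal H$ be the Banach space of symbols with $H_h=0$ for $|h|\ge m$, normed by $|\cdot|$. Put

$$[H]:=DT_m(H)D,\qquad \mathscr C_H:=\mathscr C+[H],\qquad |x|_G:=\langle Gx,x\rangle^{1/2}\quad(G\succeq0).$$

For unit vectors $v,w$ in the complexification of $\mathcal U^m$, define

$$\sigma(v,w):=\sup\{\langle[K]v,v\rangle-\langle[K]w,w\rangle:K\in\mathcal H,\ |K|\le1\}.$$

Let Assumption 4.1 hold and $|H|\le a/2$. By Cauchy–Schwarz,

$$\tfrac a2D^2\preceq\mathscr C_H\preceq\tfrac{2m}aD^2,$$

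so the largest eigenvalue of $\mathscr C_H$ is at least $a/2$. Douglas' lemma [4] states that $S_1S_1^*\preceq t^2S_2S_2^*$ implies $S_1=S_2J$ with $\|J\|\le t$. Hence every unit vector $v$ in the complex span of eigenvectors of $\mathscr C_H$ with eigenvalues at least $a/4$ satisfies

$$\|Dv\|\gtrsim1,\qquad v=D\tilde v\ \text{ for some }\tilde v\text{ with }\|\tilde v\|\lesssim1. \tag{A.1}$$

For real unit vectors $v,w$, define $R_{v,w}\in\mathcal H$ by

$$R_{v,w}(z):=Dv(z)\,(Dv(1/z))^T-Dw(z)\,(Dw(1/z))^T.$$

Then $\langle[K]v,v\rangle-\langle[K]w,w\rangle=\int\operatorname{tr}(KR_{v,w})$. Write $\|R\|_2^2:=\int\|R\|_{\mathcal S}^2$, so that $|R|\le\sqrt{2m}\|R\|_2$ on $\mathcal H$. Choosing $K$ proportional to $R_{v,w}$ gives

$$\|R_{v,w}\|_2\le\sqrt{2m}\,\sigma(v,w). \tag{A.2}$$

### A.1. The lower bounds

The first lemma shows that a stable leading eigenvector restricts all vectors of small $G$-seminorm.

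**Lemma A.1.** *Let $S,N$ be compact and self-adjoint with $\|N\|\le1$. For $|t|\le\tau$, suppose that $S+tN$ has a simple, positive largest eigenvalue $\Lambda(t)$ with unit eigenvector $u_t$, and that $|\langle u_t,u_{-t}\rangle|\ge\varepsilon$. Put $G:=\Lambda(0)-S$. If $x_\pm$ are unit vectors with $s:=\langle Nx_+,x_+\rangle-\langle Nx_-,x_-\rangle>0$, then*

$$|x_+|_G^2+|x_-|_G^2\ge2\tau(s/4)^{1+1/\varepsilon}.$$

*Proof.* Let $\varphi(t):=\Lambda(t)+\Lambda(-t)-2\Lambda(0)$, which is nonnegative by convexity. Since $\Lambda'(t)=\langle Nu_t,u_t\rangle$,

$$t\varphi'(t)-\varphi(t)=|u_t|_G^2+|u_{-t}|_G^2.$$

Pair the eigenvalue equation for $u_t$ with $u_{-t}$, do the same with the roles reversed, and add. This gives $\varphi(t)\langle u_t,u_{-t}\rangle=-2\langle Gu_t,u_{-t}\rangle$. Hence $\varepsilon\varphi\le t\varphi'-\varphi$, so $\varphi(t)/t^{1+\varepsilon}$ is nondecreasing. As $\varphi(\tau)\le2\tau$, we obtain

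$$ts-|x_+|_G^2-|x_-|_G^2\le\varphi(t)\le2t(t/\tau)^\varepsilon,\qquad0<t\le\tau.$$

Choose $(t/\tau)^\varepsilon=s/4$, which is possible because $s\le2$. □

In the next two lemmas, $\boldsymbol X\in\mathcal P_\nu(a)$ and $|H|\le a/2$. Further, $v_1,v_2$ are real orthonormal eigenvectors of $\mathscr C_H$ for its two largest eigenvalues, and these differ by $\Delta\le a/4$. Thus (A.1) applies on their span.

**Lemma A.2.** *The real span of $v_1,v_2$ contains unit vectors $x_\pm$ with $\sigma(x_+,x_-)\gtrsim4^{-m}$.*

*Proof.* Put $y:=D(v_1+\mathrm iv_2)$ and $w_\pm:=(v_1\pm v_2)/\sqrt2$. Then

$$y(z)y(1/z)^T=R_{v_1,v_2}(z)+\mathrm iR_{w_+,w_-}(z).$$

By (A.1), there is a unit vector $u$ such that $P(z):=\langle y(z),u\rangle$ has a coefficient of modulus $\gtrsim1$. Mahler's inequality [14] bounds each coefficient of a polynomial of degree less than $m$ by $2^m\exp\int\log|P|$. By Jensen's inequality,

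$$\int\|y(z)\|\,\|y(\bar z)\|\ge\exp\Big(2\int\log|P|\Big)\gtrsim4^{-m}.$$

Now apply (A.2) to both pairs. □

The three exponents originate in the following lemma.

**Lemma A.3.** *Put $G:=\|\mathscr C_H\|\mathbb I-\mathscr C_H$. Let $\vartheta:=\sigma(v_1,v_2)^{1/\nu}$ if $\nu>0$, and $\vartheta:=0$ if $\nu=0$. There is $\kappa_0=\kappa_0(a)$ such that, if $\vartheta\le m^{-\kappa_0}$, there are complex unit vectors $x_\pm$ with*

$$|x_\pm|_G^2\lesssim\Delta+\vartheta,\qquad\sigma(x_+,x_-)\gtrsim1.$$

*Proof. Step 1: an approximate zero.* We find a unit vector $v$ in the complex span of $v_1,v_2$ and a point $\zeta$ with $|\zeta|=e^{-1/m}$ such that

$$\|v(\zeta)\|^2\lesssim\vartheta. \tag{A.3}$$

For $\nu=0$, the single linear equation $v(\zeta)=0$ has a nonzero solution.

Let $\nu>0$ and $y_j:=Dv_j$. By Parseval's identity on the circle of radius $e^{1/m}$, we can choose $\zeta$ with $\|y_1(1/\zeta)\|\ge\|y_1\|\gtrsim1$. By (A.2), $\|R_{v_1,v_2}(\zeta)\|\lesssim\sigma(v_1,v_2)$. Applying this operator to the unit vector in direction $\overline{y_1(1/\zeta)}$ gives

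$$\|\alpha_1y_1(\zeta)-\alpha_2y_2(\zeta)\|\lesssim\sigma(v_1,v_2),\qquad\alpha_1=\|y_1(1/\zeta)\|\gtrsim1.$$

Let $v$ be the normalization of $\alpha_1v_1-\alpha_2v_2$. Then $\|Dv(\zeta)\|\lesssim\sigma(v_1,v_2)$. For $\nu=\frac12$, (A.3) follows from $D^2\succeq a\mathbb I$. For $\nu=1$, (A.1) gives

$$\|v(\zeta)\|^2=\langle Dv(\zeta),\tilde v(\zeta)\rangle\lesssim\sigma(v_1,v_2).$$

*Step 2: division.* Write $v(z)-v(\zeta)=(z-\zeta)q(z)$, where $\deg q\le m-2$. For large $\kappa_0$, (A.1) and (A.3) give $1\lesssim\|Dq\|\le\|q\|\lesssim1$. As $G$ is block Toeplitz, $|zq|_G=|q|_G$. Therefore

$$(1-|\zeta|)|q|_G\le|zq-\zeta q|_G\le|v|_G+\|G\|^{1/2}\|v(\zeta)\|\lesssim\sqrt\Delta+\sqrt\vartheta.$$

For $\xi\in\mathbb T$ and any vector polynomial $P$ of degree less than $m$, we have

$$\|P\|\le m\|(z-\xi)P\|, \tag{A.4}$$

since the coefficients of $P$ are partial sums of those of $(z-\xi)P$ with unimodular weights. Thus $n_\pm:=\|(1\pm z)q\|$ satisfy $1\lesssim n_\pm\lesssim1$. The unit vectors $x_\pm:=(1\pm z)q/n_\pm$ have the asserted $G$-seminorms.

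*Step 3: separation.* The function $h(z):=|1+z|^2/n_+^2-|1-z|^2/n_-^2$ is a real, even trigonometric polynomial of degree one with $h(1)>0>h(-1)$. Hence, for some $\xi\in\mathbb T$,

$$|h(z)|=(n_+^{-2}+n_-^{-2})\,|z-\xi|\,|z-\bar\xi|.$$

Let $Q$ be the orthogonal projection onto the span of the real and imaginary parts of the coefficients of $Dq$. Its rank is at most $2m$, so $K:=hQ\in\mathcal H$ satisfies $|K|\lesssim1$. Using (A.4) twice,

$$\langle[K]x_+,x_+\rangle-\langle[K]x_-,x_-\rangle=\int h(z)^2\|Dq(z)\|^2\gtrsim1.\qquad\square$$

*Proof of Theorem 4.1.* Suppose first that there are $H^\pm\in\mathcal H$ with $|H^\pm|<r$ such that the $\mathscr C_{H^\pm}$ have simple largest eigenvalues and leading eigenvectors $w_\pm$ with $|\langle w_+,w_-\rangle|<\varepsilon$. For every $u$,

$$\operatorname{dist}^2(u,w_+)+\operatorname{dist}^2(u,w_-)\ge1-|\langle w_+,w_-\rangle|,$$

as is seen by projecting $w_\pm$ onto a line containing $u$. By Lemma B.1, the laws of the two samples have total variation distance at most $\varepsilon$. The two risks thus sum to at least $(1-\varepsilon)^2$, which proves the assertion. This is Le Cam's two-point argument [18].

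We now assume that no such pair exists, and contradict (4.1) for large $A$.

*Simplicity.* Suppose that the leading eigenspace $E$ of some $\mathscr C_H$, with $H\in\mathcal H$ and $|H|<r$, has dimension at least two. By Lemma A.2, the compression of some $[K]$ to $E$ is not scalar. By first-order perturbation theory [9], for small $t>0$ the leading eigenspaces at $H\pm tK$ have smaller dimension than $E$. They lie arbitrarily close to the two extreme eigenspaces of this compression, which are orthogonal. Repeating the step at both points finitely often produces an excluded pair. Hence the largest eigenvalue is simple whenever $|H|<r$. In particular, $\delta>0$, and Lemma A.1 applies with $\tau=r/4$ to $S=\mathscr C_H$ and $N=[K]$ whenever $|H|\le r/4$ and $|K|\le1$.

*The second condition.* Lemmas A.1 and A.2 at $H=0$ give $r\lesssim4^{m(1+1/\varepsilon)}\delta$. This contradicts $\delta\le e^{-Am}M^{-1/2}$.

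*The first condition.* Let $\Delta(H)\ge0$ be the gap of $\mathscr C_H$, a continuous function on the closed ball $|H|\le r/2$ of $\mathcal H$. Ekeland's variational principle [5] yields $H^*$ such that, for all $H$ in this ball,

$$\Delta(H^*)+\frac{4\delta}r|H^*|\le\delta,\qquad\Delta(H)\ge\Delta(H^*)-\frac{4\delta}r|H-H^*|.$$

In particular, $|H^*|\le r/4$. Let $v_1,v_2$ be the first two eigenvectors at $H^*$. Expand the simple largest eigenvalue, and bound the second one from below by compressing to the span of $v_1,v_2$. This gives

$$\Delta(H^*+tK)\le\Delta(H^*)+t\big(\langle[K]v_1,v_1\rangle-\langle[K]v_2,v_2\rangle\big)+\mathrm O(t^2).$$

Letting $t\to0$ from both sides shows $\sigma(v_1,v_2)\le4\delta/r$. The first condition in (4.1) then implies $\Delta(H^*)+\vartheta\lesssim m^{-A}M^{-1/2}$ for each $\nu$. Lemmas A.3 and A.1 yield

$$\varepsilon aM^{-1/2}=r\lesssim\Delta(H^*)+\vartheta\lesssim m^{-A}M^{-1/2},$$

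which is false for large $A$. □

### A.2. The constructions

Let $\mathcal V=\mathbb C$ if $\nu=\frac12$, and $\mathcal V=\ell^2(\mathbb Z;\mathbb C)$ if $\nu=1$. We regard $\mathcal V$ as the real space $\mathcal U$ with inner product $(x,y):=\operatorname{Re}\langle x,y\rangle$. In this subsection, $\mathrm i$ and $x(z)$ refer to the complex structure of $\mathcal V$ itself. The inequality $F\succeq a\Sigma$ is an inequality between convolution operators on $\ell^2(\mathbb Z;\mathcal U)$. For complex-linear coefficients, it can therefore be checked with this Fourier transform.

Vectors in $\mathcal V^m$ are extended by zero to $\ell^2(\mathbb Z;\mathcal V)$. Let $\Pi$ be the Fourier projection onto the half circle $\operatorname{Im}z<0$. With $L(t):=1/(1+e^{-t})$, put

$$f(z):=L\Big(s\,\frac{z-z^{-1}}{2\mathrm i}\Big),\qquad\chi:=1-f.$$

On $\mathbb T$ we have $f=L(s\operatorname{Im}z)\in(0,1)$, and $\chi\ge\frac12$ on the lower half circle. We use the same letters for the associated Fourier multipliers.

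For $\nu=\frac12$, take $s:=m$, $\Sigma:=1$, $\lambda:=2$, $e_0:=1$ and $F^0:=1+f$.

For $\nu=1$, take $s:=\sqrt m$, $b:=1/s$, and

$$\phi_k:=L\big(b(k+\tfrac12)\big)-L\big(b(k-\tfrac12)\big),\qquad\lambda:=1+\frac1{\phi_0},\qquad d_k^2:=\frac{\lambda\phi_k}{1+\phi_k}.$$

Then $\sum_k\phi_k=1$, $0<d_k\le d_0=1$, $2\le\lambda\lesssim1$ and $d_k^2/(\lambda-d_k^2)=\phi_k$. Let $e_0$ be the coordinate vector for $k=0$, and put

$$\Sigma:=\operatorname{diag}(d_k^2),\qquad F^0(z):=\Sigma+f(z)\,\alpha(z)\alpha(z)^*,\qquad\alpha(z):=(d_kz^{-k})_k.$$

In both cases $F^0\succeq\Sigma$ and $F^0_0\preceq2\Sigma$. The nuclear norms of the coefficients are summable, because $f$ is analytic and the $d_k$ decay exponentially. Finally, let $e:=(\mathrm i^{-j}e_0)_{j=0}^{m-1}$.

**Lemma A.4.** *Under the assumptions on $m$ in Theorem 4.2, $G^0:=\lambda-T_m(F^0)$ is positive semi-definite, and*

$$\|\Pi Dx\|\lesssim\|G^0x\|^\nu\|x\|^{1-\nu},\qquad x\in\mathcal V^m. \tag{A.5}$$

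*Moreover, some unit vector $x$ satisfies $\|G^0x\|\lesssim M^{-1/2}$ and $|\langle x,e\rangle|\gtrsim1$.*

*Proof.* Let $l:=\lfloor m/2\rfloor$, and let $P$ be $z^{\lfloor m/4\rfloor}(1-\mathrm iz)^l$ normalized to $\|P\|=1$. We have $|1-\mathrm iz|^2=2+2\operatorname{Im}z$ and $\binom{2l}l\ge4^l/(2l+1)$. Splitting the circle at $\operatorname{Im}z=\frac12$ gives

$$|P(\mathrm i)|\ge1,\qquad\|\chi P\|\lesssim e^{-s/2}+(3/4)^{m/4}\lesssim M^{-1/2}.$$

For $\nu=\frac12$, we have $G^0=T_m(\chi)$ and $\|\Pi x\|^2\le2\langle G^0x,x\rangle$. The vector $x=P$ has the stated properties.

Now let $\nu=1$, and write $x=(x_j^k)$ with $0\le j<m$ and $k\in\mathbb Z$. Define $W\colon\mathcal V^m\to\ell^2(\mathbb Z)$ by $(Wx)_n:=\sum_{j+k=n}d_kx_j^k$. Then $\|W\|\le\sqrt m$ and $T_m(F^0)=\Sigma+W^*fW$. The operator $\Phi:=W(\lambda-\Sigma)^{-1}W^*$ is diagonal. With $n_0:=(m-1)/2$, its entries telescope to

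$$\Phi_n=\sum_{j=0}^{m-1}\phi_{n-j}=\frac{\sinh(s/2)}{\cosh(s/2)+\cosh(b(n-n_0))}.$$

Since $\Phi_n\le1$ and $f\le1$, we get $G^0\succeq0$. Put

$$V_n:=\frac1{\Phi_n}-1=\frac{e^{-s/2}+\cosh(b(n-n_0))}{\sinh(s/2)}.$$

This is a positive combination of $1$, $e^{bn}$ and $e^{-bn}$.

On the annulus $|\log|z||\le b$, the argument of $L$ in the definition of $f$ has imaginary part at most $s\sinh b\le\sinh1<\pi/2$ in modulus. Hence $\chi$ is bounded and analytic there, with $\operatorname{Re}\chi>0$. If $Vy\in\ell^2$, Parseval's identity gives, for $t\in\{0,b,-b\}$,

$$\operatorname{Re}\sum_ne^{tn}(\chi y)_n\bar y_n=\int\operatorname{Re}\chi(e^{t/2}z)\,|y(e^{t/2}z)|^2\ge0.$$

Thus $\operatorname{Re}\langle\chi y,Vy\rangle\ge0$, and

$$\|\chi y\|^2+\|Vy\|^2\le\|\chi y+Vy\|^2. \tag{A.6}$$

Given $x$, put $\varrho:=G^0x$, $u:=fWx$, $y:=\Phi u$ and $w:=W(\lambda-\Sigma)^{-1}\varrho$. Then $\|w\|\le\sqrt m\|\varrho\|$ and

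$$x=(\lambda-\Sigma)^{-1}(W^*u+\varrho). \tag{A.7}$$

Hence $Wx=y+w$ and $y+Vy=u=f(y+w)$, that is, $\chi y+Vy=fw$. By (A.6),

$$\|(1-\Phi)u\|=\|Vy\|\le\|w\|,\qquad\|\Pi u\|\le2\|\chi y\|+\|Vy\|\le3\|w\|.$$

Define $\tilde x_j^k:=\phi_ku_{j+k}$ for all $j,k\in\mathbb Z$, so that $\|\Pi\tilde x\|\le\|\Pi u\|$. On $0\le j<m$, (A.7) shows that $Dx$ and $\tilde x$ differ in norm by at most $\|\varrho\|$. The remaining part of $\tilde x$ has squared norm

$$\sum_n|u_n|^2\sum_{k:\,n-k\notin[0,m)}\phi_k^2\le\sum_n|u_n|^2(1-\Phi_n)^2\le\|w\|^2.$$

Altogether $\|\Pi Dx\|\le5\sqrt m\|\varrho\|$, which is (A.5).

For the last assertion, take $x:=(\lambda-\Sigma)^{-1}W^*P$. Then $\|x\|\le\sqrt m$, $\langle x,e\rangle=\phi_0P(\mathrm i)$ and

$$G^0x=W^*\big(\chi P+f(1-\Phi)P\big).$$

The coefficients of $P$ are supported in $|n-n_0|\le m/4+1$. There, $1-\Phi_n\le V_n\lesssim e^{-s/4}\le M^{-1/2}$. Normalizing $x$ completes the proof. □

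*Proof of Theorem 4.2.* Here $a=\frac14$, and all implicit exponents are absolute. We choose a large constant $B$, and then $A$ large in terms of $B$. Put

$$\eta:=m^{-B},\qquad g:=m^{4B}M^{-1/2},$$

so that $4mg\le\frac18$.

*Step 1: an isolated pair of eigenvalues.* The complex rank-one operator $ee^*$ equals $[K^0]$, where $K^0_h:=\mathrm i^he_0e_0^*$ for $|h|<m$ and $|K^0|\le3m$. Let $c$ be the largest eigenvalue of the complex-linear operator

$$\mathscr C^1:=T_m(F^0)+g\,ee^*.$$

Lemma A.4 gives $g\lesssim c-\lambda\le mg$. By interlacing, all other eigenvalues over $\mathbb C$ are at most $\lambda$. The leading eigenspace is therefore a real plane $E=\mathbb C\psi$ with $\|\psi\|=1$, separated from the rest of the spectrum by $\gtrsim g$. Define

$$\|x\|_*:=\|x\|+g^{-1}\|(c-\mathscr C^1)x\|.$$

Then $\|G^0x\|\lesssim g\|x\|_*$, so (A.5) yields $\|\Pi Dx\|\lesssim g^\nu\|x\|_*$.

*Step 2: stationary perturbations barely split the pair.* For a real-linear self-adjoint $N$, let $N^{\rm a}:=\frac12(N+\mathrm iN\mathrm i)$ be its antilinear part, and put $\beta_N(x,x'):=\langle x,N^{\rm a}x'\rangle$. This form is complex bilinear with norm at most $\|N\|$, and it vanishes for complex-linear $N$. Moreover,

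$$(Ne^{\mathrm i\theta}x,e^{\mathrm i\theta}x)=\text{const}+\operatorname{Re}\big(e^{2\mathrm i\theta}\beta_N(x,x)\big). \tag{A.8}$$

In particular, $\beta_N(v,v)\in[0,\infty)$ for every leading eigenvector $v$ of $N$.

The operator $T_m(H)$ is the compression of a convolution on $\ell^2(\mathbb Z;\mathcal V)$ of norm at most $|H|$. The antilinear part of this convolution is a complex-linear convolution followed by coordinatewise conjugation. It thus maps the range of $\mathbb I-\Pi$ into the range of $\Pi$. Consequently,

$$|\beta_{[H]}(x,x')|\le|H|\big(\|\Pi Dx\|\|x'\|+\|x\|\|\Pi Dx'\|\big)\lesssim|H|\,g^\nu\|x\|_*\|x'\|_*. \tag{A.9}$$

*Step 3: the bound (A.9) is attained.* Let $\sigma_0:=2\sup|\beta_{[K]}(\psi,\psi)|$, taken over $K\in\mathcal H$ with $|K|\le1$. By (A.8), $\sigma_0$ bounds $\sigma$ on $E$, and hence on the complexification of this real plane.

Apply Lemma A.3 to $F^0$ with $H=gK^0$, $v_1=\psi$, $v_2=\mathrm i\psi$ and $\Delta=0$. Either $\sigma_0\gtrsim1$, or the lemma supplies $x_\pm$. By Step 1, their distance to the complexification of $E$ is $\lesssim(\sigma_0^{1/\nu}/g)^{1/2}$. In the latter case,

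$$1\lesssim\sigma(x_+,x_-)\lesssim\sigma_0+(\sigma_0^{1/\nu}/g)^{1/2}.$$

In both cases $\sigma_0\gtrsim g^\nu$. We may therefore fix $K\in\mathcal H$ with $|K|\le1$, and the phase of $\psi$, such that $\beta_0:=\beta_{[K]}(\psi,\psi)$ is positive and $\beta_0\gtrsim g^\nu$. Let $\boldsymbol X$ have the spectral density

$$F:=F^0+D(gK^0+\eta gK)D.$$

Then $\boldsymbol X\in\mathcal P_\nu(\frac14)$ and $\mathscr C=\mathscr C^1+\eta g[K]$.

*Step 4: stability.* Let $S$ be compact and self-adjoint with $\|S-\mathscr C^1\|\le3\eta g$, and let $v$ be a leading unit eigenvector of $S$. Weyl's inequality gives $\|(c-\mathscr C^1)v\|\le6\eta g$. By Step 1,

$$v=e^{\mathrm i\theta}\psi+v',\qquad\|v'\|_*\lesssim\eta. \tag{A.10}$$

Suppose in particular that

$$S=\mathscr C+[H]+Z,\qquad|H|\le\eta^2g,\qquad\|Z\|\le\eta^2g^{1+\nu}. \tag{A.11}$$

Then (A.9) and (A.10) give

$$\big|\beta_S(v,v)-\eta g\beta_0e^{2\mathrm i\theta}\big|\lesssim\eta^2g^{1+\nu}.$$

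As $\beta_S(v,v)\ge0$ and $\beta_0\gtrsim g^\nu$, we conclude that $|e^{2\mathrm i\theta}-1|\lesssim\eta$. Hence

$$\operatorname{dist}(v,\psi)\lesssim\eta. \tag{A.12}$$

For $S=\mathscr C$, this excludes two orthogonal leading eigenvectors, so $\delta>0$. Testing $\mathscr C$ with $\mathrm i\mathfrak c_1$, which is orthogonal to $\mathfrak c_1$ in $\mathcal U^m$, gives $\delta\le2\beta_{\mathscr C}(\mathfrak c_1,\mathfrak c_1)\lesssim g^{1+\nu}$. This proves (a).

*Step 5: overlapping stacks.* Let $\boldsymbol X'\in\mathcal B_r(\boldsymbol X)$ correspond to the symbol $H'$. Let $Q$ project onto the coordinates $|k|\le m$, with $Q=\mathbb I$ for $\nu=\frac12$. The process $Y_t:=D^{-1}QX'_t$ has real dimension at most $4m+2$, and its spectral density has norm $\lesssim1$. Define $\hat H\in\mathcal H$ by

$$\hat H_h:=\frac1{\mathscr M}\sum_{t=m}^M\big(Y_{t-h}\otimes Y_t-\mathbb E'(Y_{t-h}\otimes Y_t)\big),\qquad0\le h<m.$$

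Lemma B.2(a) gives $\mathbb E'|\hat H|\lesssim M^{-1/2}$. Write

$$\hat{\mathscr C}=\mathscr C+[H'+\hat H]+Z.$$

The remainder $Z$ has two sources. First, for $l\ge j$, the block $(j,l)$ of $Q\hat{\mathscr C}Q$ differs from the block $(0,l-j)$ in at most $2m$ summands. These contribute $\lesssim1/M$ to $\mathbb E'\|Z\|$. Second, by Cauchy–Schwarz, the coordinates $|k|>m$ contribute

$$\lesssim\Big(\sum_{|k|>m}d_k^2\Big)^{1/2}\lesssim e^{-\sqrt m/2}\le1/M.$$

Now $\eta^2g=m^{2B}M^{-1/2}$ and $\eta^2g^{1+\nu}\ge m^{2B}/M$. By Markov's inequality, $\hat{\mathscr C}$ has the form (A.11) outside an event of probability $\lesssim\eta^2$. The operator $\mathscr C+[H']$ has this form as well. Thus (A.12) gives $\mathbb E'\operatorname{dist}^2(\hat{\mathfrak c}_1,\mathfrak c_1')\lesssim\eta^2$, which proves (b).

*Step 6: disjoint stacks.* Let $p=m$ and $N:=\hat{\mathscr C}-\mathscr C$. Lemma B.2(a) and the same truncation give $\mathbb E\|N\|\lesssim M^{-1/2}$. With probability at least $1-10^{-3}$, therefore, $\|N\|\lesssim M^{-1/2}$ and (A.10) holds for $v=\hat{\mathfrak c}_1$. For large $A$ we have $g^{1+\nu}\le\eta M^{-1/2}$. On this event, (A.9) gives

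$$\big|e^{-2\mathrm i\theta}\beta_{\hat{\mathscr C}}(v,v)-\beta_N(\psi,\psi)\big|\lesssim\eta M^{-1/2}. \tag{A.13}$$

Further, $\operatorname{Re}\beta_N(\psi,\psi)$ is the centered version of

$$\frac1{2\mathscr M}\sum_k\big((\mathscr X_{m+km},\psi)^2-(\mathscr X_{m+km},\mathrm i\psi)^2\big).$$

The stacks are disjoint and $F\succeq\Sigma/4$. Hence these $2\mathscr M$ Gaussian variables have a covariance matrix bounded below by $\frac14\|D\psi\|^2\mathbb I$, and $\|D\psi\|\gtrsim1$ by (A.1). By Lemma B.2(b), $-\operatorname{Re}\beta_N(\psi,\psi)\gtrsim M^{-1/2}$ with probability at least $1/256$.

On the intersection of the two events, (A.13) and $\beta_{\hat{\mathscr C}}(v,v)\ge0$ force $\cos2\theta<0$. Then $\operatorname{dist}^2(e^{\mathrm i\theta}\psi,\psi)>2-\sqrt2$, and (A.10) and (A.12) give $\operatorname{dist}^2(\hat{\mathfrak c}_1,\mathfrak c_1)\ge\frac12$. Since $\frac12(1/256-10^{-3})>10^{-3}$, (c) follows. □

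*Proof of Corollary 4.1.* Theorem 4.1 with $a=\frac14$ and $\varepsilon=\frac12$ excludes every $\alpha>(1+\nu)/2$. For $\nu>0$, Theorem 4.2 achieves every smaller $\alpha$.

For $\nu=0$, take $F(z)=1+g\sum_{|h|<m}z^h$ with $g=m^BM^{-1/2}$. Then $\delta=mg$. Uniformly over the neighbourhood, Lemma B.2(a) and the Davis–Kahan theorem [3] bound the risk by $\lesssim1/(Mg^2)=m^{-2B}$. This tends to zero for large $B$. □

## Appendix B: Side results

**Lemma B.1.** *Let Assumption 4.1 hold, and let $|H|\le\varepsilon aM^{-1/2}$ with $\varepsilon\le\frac12$. The laws of $M$ consecutive observations under $F$ and $F+DHD$ have total variation distance at most $\varepsilon/2$.*

*Proof.* Let $S:=T_M(F)\succeq aD^2$. By Douglas' lemma, $D=S^{1/2}J$ with $\|J\|^2\le1/a$. The second covariance operator is $S^{1/2}(\mathbb I+R)S^{1/2}$, where $R:=JT_M(H)J^*$ satisfies $\|R\|_{\mathcal S}\le a^{-1}\sqrt M|H|\le\varepsilon$. If $\rho_j$ are the eigenvalues of $R$, the Kullback–Leibler divergence is $\frac12\sum_j(\rho_j-\log(1+\rho_j))\le\varepsilon^2/2$. Apply Pinsker's inequality. □

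**Lemma B.2.** *Let $\gamma$ be a centered Gaussian vector with covariance matrix $\Gamma$, let $J$ be symmetric, and put $Y:=\gamma^TJ\gamma-\mathbb E\gamma^TJ\gamma$.*

(a) *We have $\mathbb EY^2\le2\|\Gamma\|^2\|J\|_{\mathcal S}^2$. In particular, an average of $n$ distinct products of coordinates of a Gaussian series with spectral density bounded by $\Theta$ has variance at most $2\Theta^2/n$.*

(b) *If $\Gamma\succeq\gamma_0\mathbb I$ with $\gamma_0>0$, and $J$ is diagonal with $2n$ entries $\pm1$, then $\mathbb P(Y\le-\gamma_0\sqrt n/8)\ge1/256$.*

*Proof.* Diagonalization gives $Y=\sum_j\rho_j(Z_j^2-1)$ with independent standard normal $Z_j$. Hence $s^2:=\mathbb EY^2=2\|\Gamma^{1/2}J\Gamma^{1/2}\|_{\mathcal S}^2$, which proves (a), and $\mathbb EY^4\le15s^4$.

By Hölder's inequality, the negative part of $Y$ satisfies $\mathbb EY^-=\frac12\mathbb E|Y|\ge s/(2\sqrt{15})\ge s/8$. Also, $\mathbb EY^-\le s/16+s\,\mathbb P(Y\le-s/16)^{1/2}$. Thus $\mathbb P(Y\le-s/16)\ge1/256$. In case (b), $s\ge2\gamma_0\sqrt n$. □
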